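\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\rup}{\overline{\rho}}
\newcommand{\rlo}{\underline{\rho}}

\begin{document}

\title{On the Optimal Deterministic Competitive Ratio\\ for Edge Service Hosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application provider can fetch its service to an edge server at cost $M$ and keep it there for a time-varying rent in $[c_{\min},c_{\max}]$. Each rent is quoted before the hosting decision, and the server handles up to $\kappa>c_{\min}$ requests per time-slot. Lakshmi Narayana, Moharir and Karamchandani showed that their RetroRenting policy has competitive ratio at most $4+2(\kappa-c_{\min})/M-3c_{\min}/\kappa$, which is order-optimal in $\kappa$ among deterministic policies.

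We give a policy whose ratio is at most an explicit number $\rup\le 3+(\kappa-c_{\min})/(M+c_{\min})-2c_{\min}/\kappa$. We prove that $\rup$ is exactly the optimal deterministic ratio whenever $c_{\max}>c_{\min}$ and $M$ exceeds an explicit threshold. If $c_{\max}\ge 2c_{\min}$, then $M\ge 9c_{\min}$ suffices, for every $\kappa$. We also determine the optimal deterministic ratio, for every $c_{\max}$, when $M\le c_{\min}$, when $\kappa\le 2c_{\min}$, and when $\kappa\ge (M+2c_{\min})^2/(4c_{\min})$. In all remaining cases our upper and lower bounds differ by at most $\min\{1/2,\sqrt{c_{\min}/M}\}$.
\end{abstract}

\section{Introduction}

Edge computing platforms let an application provider place its service near its users and pay for the space one time-slot at a time. Requests that find the service at the edge are answered there. The others travel to a back-end server, at a cost in latency and bandwidth. Since installing the service is expensive, the provider must judge when demand justifies a download, and when a lull has lasted long enough to stop paying rent.

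Lakshmi Narayana, Moharir and Karamchandani \cite{nmk} formalized this problem and proposed the RetroRenting (RR) policy. Let $M$ be the fetch cost and $\kappa$ the number of requests the edge can serve per slot. Let $a=c_{\min}$ and $b=c_{\max}$ be the extreme rents, with $\kappa>a$. Theorems 1 and 2 of \cite{nmk} give the following bounds on the best competitive ratio $\rho^*$ of a deterministic online policy:
\begin{equation}\label{eq:old}
\min\Big\{\frac{\kappa}{a},\,1+\frac{\kappa}{M+a}\Big\}\le\rho^*\le 4+\frac{2(\kappa-a)}{M}-\frac{3a}{\kappa}.
\end{equation}
Both sides grow linearly in $\kappa$, but they are far apart. For small rents and $\kappa=uM$ they are about $1+u$ and $4+2u$. Our goal is to find $\rho^*$ itself.

\subsection{Our Contributions}

We propose a policy called Guarded RetroRenting (GRR). It fetches when one more full slot of requests would be too costly to forward, and it evicts when the quoted rent exceeds its accumulated savings by a fixed margin. Its competitive ratio is at most an explicit number $\rup$, and $\rup-1$ is at most two thirds of the corresponding quantity in \eqref{eq:old} (Theorem \ref{thm:upper}).

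Our main result is a matching lower bound. If $b>a$ and $M\ge(\lceil a/(b-a)\rceil+2)^2a$, then $\rho^*=\rup$ for every $\kappa$ (Theorem \ref{thm:exact}). This is an equality at finite parameter values, with integer numbers of requests.

For every $b\ge a$ and $M\ge a$, GRR is within an additive $\min\{1/2,\sqrt{a/M}\}$ of optimal (Theorem \ref{thm:general}). In particular, if $a$ is fixed, $M\to\infty$ and $\kappa/M\to u>0$, then $\rho^*\to 2+(u+\sqrt{u^2+4})/2$. A second policy is exactly optimal, for every $b$, when $M\le a$ or $\kappa\ge(M+2a)^2/(4a)$ (Theorem \ref{thm:burst}).

For each fixed value of $b/a>1$, these results determine $\rho^*$ outside a bounded set of pairs $(M/a,\kappa/a)$. For $b\ge 2a$, that set lies within $1<M/a<9$, $2<\kappa/a<31$. We do not determine $\rho^*$ exactly on this set, nor for all parameters when the rent is constant.

\subsection{Related Work}

We use the model of \cite{nmk}, and \eqref{eq:old} is the best result we know of for time-varying rents. Madnaik, Moharir and Karamchandani \cite{mmk} study switching between two levels of edge capacity at constant rents. When the lower level has no capacity and no rent, their upper bound becomes
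\begin{equation}\label{eq:mmk}
3-\frac{2a}{\kappa}+\frac{\kappa-a}{M},
\end{equation}
and their lower bound becomes the one in \eqref{eq:old}. Our bound $\rup$ is always smaller than \eqref{eq:mmk}, and it holds for time-varying rents. Other work treats partial hosting \cite{partial}, regret against a static decision \cite{regret}, and several services sharing one server \cite{redled}.

Lu, Tu, Chau, Chen and Lin \cite{chase} consider the related problem of running a generator with a start-up cost. They obtain the optimal deterministic ratio $\min\{3-2\alpha,1/\alpha\}$, where $\alpha$ plays the role of $a/\kappa$. Their scheduler sees the demand of a slot before acting. A hosting policy does not, and this is why $\rho^*$ depends on $\kappa/M$. Their expression reappears here as the limit of $\rho^*$ when $M\to\infty$ with $\kappa$ fixed.

Several of our tools come from earlier work. The statistic $\Delta_t$ below is used in \cite{chase} and in the appendix of \cite{nmk}. Falling back on never hosting has its counterpart in \cite{chase}. Tracking the optimal cost of ending in each state, and letting the adversary charge the state that the policy occupies, go back to the study of task systems \cite{bls}. The eviction decision is a variant of ski rental \cite{kmrs}. What is new here is the pair of thresholds, the condition that couples them, and the adversaries that prove optimality.

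\section{System Setup}

\subsection{Sequence of Events in a Time-slot}

Slot $t=1,2,\dots$ proceeds in three steps. A rent $c_t\in[a,b]$ is quoted, where $0<a\le b$. The policy then chooses $r_t\in\{0,1\}$, with $r_t=1$ if the service is hosted. Finally, an integer number $x_t\ge0$ of requests arrives. This is the order in \cite[Section II-C]{nmk}, where the next rent is known when the hosting decision is taken.

We set $r_0=0$. Slot $t$ is an \emph{on-slot} if $r_t=1$ and an \emph{off-slot} otherwise. The policy \emph{fetches} in slot $t$ if $r_t>r_{t-1}$ and \emph{evicts} in slot $t$ if $r_t<r_{t-1}$.

\subsection{Cost Model and Constraints}

A fetch costs $M>0$ and a forwarded request costs one unit. A hosted service handles up to $\kappa\in\mathbb Z^+$ requests per slot. The cost of slot $t$ is therefore
\[
M(r_t-r_{t-1})^+ + r_t\big(c_t+(x_t-\kappa)^+\big)+(1-r_t)x_t .
\]

\begin{remark}\label{rem:never}
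Requests beyond $\kappa$ add the same cost to every policy, so they cannot worsen a competitive ratio. We replace $x_t$ by $\min\{x_t,\kappa\}$ throughout. If $\kappa\le a$, never hosting is optimal, so we assume $\kappa>a$. Every policy pays at least $\min\{x_t,a\}\ge ax_t/\kappa$ in slot $t$. Hence never hosting has competitive ratio at most $\kappa/a$.
\end{remark}

\subsection{Metric and Goal}

Let $C^{\mathcal P}(t)$ be the cost of policy $\mathcal P$ over the first $t$ slots, and let $W_t$ be the optimal offline cost for these slots. The competitive ratio $\rho^{\mathcal P}$ is the least $\rho$ such that $C^{\mathcal P}(t)\le\rho W_t$ for all inputs and all $t$. We study $\rho^*=\inf_{\mathcal P}\rho^{\mathcal P}$, where $\mathcal P$ ranges over deterministic online policies that know $M,\kappa,a,b$ but not the horizon.

Our upper bounds need no additive constant, and our lower bounds hold even if one is allowed. The results therefore do not depend on whether hosting is permitted in the first slot.

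\section{Main Results and Discussion}

\subsection{Our Policy: Guarded RetroRenting (GRR)}

The policy keeps the statistic
\begin{equation}\label{eq:Delta}
\Delta_0=0,\qquad \Delta_t=\min\{M,(\Delta_{t-1}+x_t-c_t)^+\},
\end{equation}
which measures how much hosting would recently have saved. The recursive form of RR fetches after $\Delta$ reaches $M$ and evicts after it reaches $0$. Algorithm \ref{alg} replaces these two tests. It takes a target ratio $\rho$ and a margin $g$, and performs a constant number of operations per slot.

\begin{algorithm}[h]
\caption{GRR$(\rho,g)$}\label{alg}
Initialize $r_0=0$, $\Delta_0=0$\\
\For{each time-slot $t$}{
observe $c_t$\\
\eIf{$r_{t-1}=0$}{set $r_t=1$ if and only if $\kappa>\rho c_t+(\rho-1)(M-\Delta_{t-1})$}{set $r_t=1$ if and only if $\Delta_{t-1}>0$ and $c_t\le\Delta_{t-1}+g$}
observe $x_t$ and compute $\Delta_t$ from \eqref{eq:Delta}
}
\end{algorithm}

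To choose the parameters, let $n(z)=\lceil z/\kappa\rceil$ for integers $z\ge0$, and define
\begin{align}
A(z)&=M-(\rho-2)z-a\,n(z),\label{eq:A}\\
B(z)&=z+\kappa+2M-\rho\big(M+a+a\,n(z)\big),\label{eq:B}\\
f(h)&=\max_{z\in\mathbb Z,\ z\ge0}\ \min\{A(z),\,B(z)+(\rho-1)h\}\qquad(\rho\ge2,\ h\in\mathbb R).\label{eq:f}
\end{align}
We write $A_\rho$, $B_\rho$, $f_\rho$ when $\rho$ varies.

These quantities have a simple interpretation. Suppose that $z$ requests have just been forwarded in $n(z)$ slots. If the policy fetches now and demand stops, its cost exceeds $\rho$ times the optimum by about $A(z)$. If it waits and $\kappa$ more requests arrive, the excess is about $B(z)$. The argument $h$ accounts for the value of $\Delta$ left over at the previous eviction.

\begin{definition}\label{def:adm}
A number $\rho\ge2$ is \emph{admissible} if some $g\in[0,a]$ satisfies
\begin{equation}\label{eq:adm}
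f_\rho(0)\le-g\qquad\text{and}\qquad f_\rho(a-g)\le0 .
\end{equation}
Let $\rup$ be the least admissible number in $[2,\kappa/a]$, or $\kappa/a$ if there is none. If $\rup<\kappa/a$, the policy GRR is GRR$(\rup,g)$ with $g$ as in \eqref{eq:adm}. Otherwise GRR never hosts.
\end{definition}

\begin{remark}
Since $f_\rho$ is nondecreasing, admissibility is equivalent to the single inequality
\[
f_\rho\big(a+f_\rho(0)\big)\le0,
\]
and one may take $g=\min\{a,-f_\rho(0)\}$. For $h\le a$, the value $f_\rho(h)$ is continuous and nonincreasing in $\rho$. Thus $\rup$ is well defined and can be found by bisection. Neither $\rup$ nor GRR depends on $b$.
\end{remark}

\subsection{Performance Guarantees for GRR}

Our first theorem holds for all parameter values.

\begin{theorem}\label{thm:upper}
For all $M>0$, $\kappa>a$ and $b\ge a$,
\[
\rho^{\mathrm{GRR}}\le\rup\le 3-\frac{2a}{\kappa}+\frac{\kappa-a}{M+a}.
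\]
\end{theorem}

The next theorem shows that $\rup$ cannot be improved when the rent can vary and a fetch costs enough slots of rent.

\begin{theorem}\label{thm:exact}
Let $b>a$ and $k=\lceil a/(b-a)\rceil$. If $M\ge(k+2)^2a$, then for every $\kappa>a$,
\[
\rho^*=\rho^{\mathrm{GRR}}=\rup .
\]
In particular, this holds if $b\ge2a$ and $M\ge9a$.
\end{theorem}

\begin{remark}
A sharper analysis of RR could not give these results. Let $\kappa\ge M+a$ and take $(c_1,x_1)=(a,\kappa)$, $(c_2,x_2)=(b,0)$. The recursive form of RR, which does not use the quoted rent, pays $\kappa+M+b$. The optimum pays $M+a$. For $b=M+\kappa$, the largest rent allowed in \cite{nmk}, it follows that $\rho^{\mathrm{RR}}\ge(2-o(1))\rho^*$ as $\kappa\to\infty$.
\end{remark}

For general parameters we compare $\rup$ with
\begin{equation}\label{eq:S}
\rlo=\min\Big\{\frac\kappa a,\,S\Big\},\qquad
S=\sup_{z\in\mathbb Z,\ z\ge0}\ \min\Big\{2+\frac{M-a\,n(z)}{z},\ \frac{z+\kappa+2M}{M+a+a\,n(z)}\Big\},
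\end{equation}
where the first entry is read as $+\infty$ at $z=0$.

\begin{theorem}\label{thm:general}
For all $M>0$, $\kappa>a$ and $b\ge a$, we have $\rlo\le\rho^*\le\rup$. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa\le2a$, then $\rho^*=\kappa/a$.
\item[(ii)] If $M\ge a$, then $\rup-\rlo\le\min\{1/2,\sqrt{a/M}\}$.
\item[(iii)] If $b=a$ and both $1/a$ and $M/a$ are integers, then $\rho^*=\rlo$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $a$ and let $M\to\infty$, with $b\ge a$ arbitrary. If $\kappa>a$ is fixed, then $\rho^*\to\min\{\kappa/a,\,3-2a/\kappa\}$. If $\kappa/M\to u\in(0,\infty)$, then
\[
\rho^*\to 2+\frac{u+\sqrt{u^2+4}}{2}.
\]
\end{corollary}

In the second limit, \eqref{eq:old} gives the interval $[1+u,4+2u]$ and \eqref{eq:mmk} gives $3+u$. None of these bounds is tight.

\subsection{Large Capacity or Small Fetch Cost}

When $\kappa$ is large or $M$ is small, the worst inputs consist only of full slots and empty slots. This allows an exact answer for every $b$. For $1\le\rho\le\kappa/a$, define $v$ on $[0,M]$ by $v(0)=0$ and
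\begin{equation}\label{eq:v}
v(D)=\max_{a\le c\le b}\ \min\big\{\rho(D-c+a)^+,\ c+v\big((D-c)^+\big)\big\}.
\end{equation}
The recursion ends after at most $\lceil M/a\rceil$ steps. Put
\begin{equation}\label{eq:K}
K(\rho)=M+\max_{a\le c\le\min\{b,\kappa/\rho\}}\big[c+v\big((M-c)^+\big)\big].
\end{equation}
Let $\rho_K$ be the least $\rho\in[1,\kappa/a]$ with $\kappa+K(\rho)\le\rho(M+a)$, or $\kappa/a$ if there is none.

\begin{theorem}\label{thm:burst}
For all $M>0$, $\kappa>a$ and $b\ge a$, we have $\rho^*\ge\rho_K$. If $M\le a$ or $\kappa\ge(M+2a)^2/(4a)$, then $\rho^*=\rho_K$.
\end{theorem}

For $M\le a$, we simply have $K(\rho)=M+\min\{b,\kappa/\rho\}$. For $b=a$, unrolling \eqref{eq:v} gives
\[
\rho_K=\min\Big\{\frac\kappa a,\ \min_{m\in\mathbb Z^+}\frac{\kappa+M+ma}{a+\min\{ma,M\}}\Big\}.
\]

\section{Numerical Examples}

Table \ref{tab} evaluates Theorem \ref{thm:exact} on three instances. In the first row, the binding constraint is $A(11)=0$, and $g=0$. In the other two rows, both inequalities in \eqref{eq:adm} are tight at the same $B(z)$, with $z=18$ and $z=0$ respectively. This gives $g=a(1-1/\rho)$ and a quadratic equation for $\rho$.

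\begin{table}[h]
\centering
\caption{Earlier bounds and the exact ratio for $b\ge2a$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(M,\kappa,a)$ & Lower bound \eqref{eq:old} & Upper bound \eqref{eq:old} & Bound \eqref{eq:mmk} (constant rent only) & $\rho^*$\\
\hline\hline
$(10,1,0.1)$ & $1.099$ & $3.88$ & $2.89$ & $309/110\approx2.809$\\
\hline
$(20,10,1)$ & $1.476$ & $4.60$ & $3.25$ & $(69+\sqrt{4669})/46\approx2.985$\\
\hline
$(10,100,1)$ & $10.091$ & $23.77$ & $12.88$ & $(121+\sqrt{14597})/22\approx10.992$\\
\hline
\end{tabular}
\end{table}

\section{Proof Outlines}

\subsection{Proof Outline for Theorem \ref{thm:upper}}
We follow the potential $\Phi_t=C^{\mathcal P}(t)-\rho W_t+\Delta_t$. The fetch rule ensures that $\Phi$ does not increase in off-slots. Over a hosting period it increases by at most $M+g$. We show that the preceding off-slots pay for this increase. The first inequality in \eqref{eq:adm} covers off-periods that start from $\Delta=0$, and the second covers those that start with an eviction at $\Delta>0$.

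\subsection{Proof Outline for Theorems \ref{thm:exact} and \ref{thm:general}}
The adversary sends requests until the policy fetches, and none until it evicts. At constant rent this gives the bound $\rlo$. With variable rent, the adversary also raises a few quotes so that $\Delta$ comes down to exactly $a-g$. The policy must then either evict with $a-g$ left over, or overpay by $g$. If $\rho$ is not admissible, some $g$ makes both choices lose. The raised quotes come early in the hosting period, when declining them also loses.

\subsection{Proof Outline for Theorem \ref{thm:burst}}
The adversary quotes the maximizers in \eqref{eq:v} and \eqref{eq:K}. The matching policy chooses the smaller of the two terms in \eqref{eq:v}, and $v$ serves as its potential while it hosts.

\section{Proofs}

\subsection{Preliminaries}

For each slot, put
\[
y_t=\min\{x_t,\,M-\Delta_{t-1}+c_t\},\qquad h_t=\Delta_{t-1}-c_t+a .
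\]
Then \eqref{eq:Delta} reads $\Delta_t=(\Delta_{t-1}+y_t-c_t)^+$. We say that slot $t$ \emph{overflows} if $y_t<x_t$. In that case $\Delta_t=M$.

\begin{lemma}\label{lem:opt}
$W_t=W_{t-1}+y_t$.
\end{lemma}
\begin{IEEEproof}
Let $W'_t$ be the least cost of serving the first $t$ slots and holding the service at the end, after a final fetch if necessary. Then $W_0=0$, $W'_0=M$, and
\[
W_t=\min\{W_{t-1}+x_t,\,W'_{t-1}+c_t\},\qquad W'_t=\min\{W'_{t-1}+c_t,\,W_t+M\}.
\]
Suppose that $W'_{t-1}=W_{t-1}+M-\Delta_{t-1}$. The first recursion gives $W_t=W_{t-1}+y_t$. The second gives $W'_t=W_t+M-(\Delta_{t-1}+y_t-c_t)^+=W_t+M-\Delta_t$, which completes the induction.
\end{IEEEproof}

Given a policy and a number $\rho$, let $E_t=C^{\mathcal P}(t)-\rho W_t$ and $\Phi_t=E_t+\Delta_t$. By Lemma \ref{lem:opt},
\begin{align}
\Phi_t-\Phi_{t-1}&=x_t-\rho y_t+\Delta_t-\Delta_{t-1} &&\text{in an off-slot,}\label{eq:off}\\
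\Phi_t-\Phi_{t-1}&=M(1-r_{t-1})+c_t-\rho y_t+\Delta_t-\Delta_{t-1} &&\text{in an on-slot.}\label{eq:on}
\end{align}

The next lemma collects the facts about $f$ that we use.

\begin{lemma}\label{lem:f}
Let $\rho\ge2$.
\begin{enumerate}
\item[(a)] The maximum in \eqref{eq:f} is attained. The function $f_\rho(h)$ is nondecreasing in $h$ and continuous in $(\rho,h)$.
\item[(b)] If $f(h)\le0$, then $B(0)+(\rho-1)h\le0$.
\item[(c)] The smallest maximizer $z$ in \eqref{eq:f} is either $0$ or satisfies $z>\rho a\,n(z)$.
\item[(d)] $f_\rho(0)\le0$ if and only if $\rho\ge S$.
\end{enumerate}
In addition, $\rlo=\kappa/a$ if $\kappa\le2a$, and $\rlo>2$ if $\kappa>2a$.
\end{lemma}
\begin{IEEEproof}
Since $A(z)\le M-a\,n(z)\to-\infty$, locally only finitely many $z$ matter. This gives (a). Part (b) holds because $A(0)=M>0$. For $z>0$ we have $A(z)<A(0)$, so $z$ can improve on $0$ only if $B(z)-B(0)=z-\rho a\,n(z)>0$. This gives (c). Next, $f(0)\le0$ means that every $z$ has $A(z)\le0$ or $B(z)\le0$, and solving for $\rho$ gives (d). Finally, the term $z=0$ of $S$ equals $(\kappa+2M)/(M+a)$. It is at least $\kappa/a$ if $\kappa\le2a$, and it exceeds $2$ if $\kappa>2a$.
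\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}

Call slot $t$ \emph{affordable} if $\Delta_{t-1}>0$ and $c_t\le\Delta_{t-1}+g$.

\begin{lemma}\label{lem:upper}
Let $\rho\ge2$, $g\ge0$ and $f(0)\le-g$. Consider an input on which $f(h_t)\le0$ for every slot $t$ that is not affordable. Then GRR$(\rho,g)$ satisfies $\Phi_t\le0$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Let $J_t=\kappa-\rho c_t-(\rho-1)(M-\Delta_{t-1})$, so that the fetch test is $J_t>0$.

\emph{Step 1: every on-slot is affordable, and every off-slot has $J_t\le0$.} Expanding the definitions gives
\[
J_t+M=B(0)+(\rho-1)h_t-(c_t-a).
\]
By the hypothesis and Lemma \ref{lem:f}(b), a slot that is not affordable has $J_t<0$. Hence fetch slots are affordable and eviction slots have $J_t<0$. For the other slots, the claim is the rule of the algorithm.

\emph{Step 2: off-slots do not increase $\Phi$.} By \eqref{eq:off},
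\begin{equation}\label{eq:cases}
\Phi_t-\Phi_{t-1}=
\begin{cases}
-(\rho-1)x_t-\Delta_{t-1} & \text{if }\Delta_t=0,\\
-(\rho-2)x_t-c_t & \text{if $\Delta_t>0$ and slot $t$ does not overflow},\\
J_t-(\kappa-x_t) & \text{if slot $t$ overflows}.
\end{cases}
\end{equation}
All three values are nonpositive.

\emph{Step 3: on-slots.} Leave the fetch cost aside. By \eqref{eq:on}, an on-slot with $\Delta_t>0$ changes $\Phi$ by $-(\rho-1)y_t\le0$. An on-slot with $\Delta_t=0$ changes it by at most $c_t-\Delta_{t-1}\le g$, and is followed by an eviction. Suppose that a fetch in slot $t$ satisfies
\begin{equation}\label{eq:prepaid}
\Phi_{t-1}+M\le-g .
\end{equation}
Then every slot $l$ of that hosting period has $\Phi_l\le0$, and $\Phi_l\le-g$ if $\Delta_l>0$. Since $\Phi_0=0$, it remains to prove \eqref{eq:prepaid} for every fetch.

\emph{Step 4: proof of \eqref{eq:prepaid}.} We use induction over the fetches. Consider a fetch in slot $t$ and the maximal run of off-slots ending at $t-1$. The run is nonempty, since slot $1$ is not affordable. Let $s$ be the last slot of the run with $\Delta_{s-1}=0$. If there is no such slot, let $s$ be the first slot of the run.

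In the former case, $\Phi_{s-1}\le0$ and $f(h_s)\le f(0)\le-g$. In the latter case, $s$ is an eviction slot with $\Delta_{s-1}>0$, so $\Phi_{s-1}\le-g$ and $f(h_s)\le0$. In both cases,
\begin{equation}\label{eq:start}
\Phi_{s-1}+f(h_s)\le-g .
\end{equation}
By the choice of $s$, and because slot $t$ is affordable, $\Delta_l>0$ for $s\le l\le t-1$.

Let $w$ be the first slot of $[s,t-1]$ that overflows, or $w=t$ if there is none. Put $z=\sum_{l=s}^{w-1}x_l$ and $R=\sum_{l=s}^{w-1}c_l$. Then
\[
\Delta_{w-1}=\Delta_{s-1}+z-R,\qquad \Phi_{w-1}=\Phi_{s-1}-(\rho-2)z-R .
\]
Since $w-s\ge n(z)$, we have $R\ge a\,n(z)$ and $R+c_w\ge c_s+a\,n(z)$. Therefore
\begin{align*}
\Phi_{w-1}+M&\le\Phi_{s-1}+A(z),\\
\Phi_{w-1}+M+J_w&=\Phi_{s-1}+z+\kappa+(2-\rho)M-\rho(R+c_w)+(\rho-1)\Delta_{s-1}\\
&\le\Phi_{s-1}+B(z)+(\rho-1)h_s-(c_s-a).
\end{align*}
Together with \eqref{eq:start}, these give
\[
\Phi_{w-1}+M+\min\{0,J_w\}\le\Phi_{s-1}+f(h_s)\le-g .
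\]
If $w=t$, then $J_w>0$ and this is \eqref{eq:prepaid}. If $w<t$, then $J_w\le0$, and \eqref{eq:cases} gives $\Phi_{t-1}\le\Phi_w\le\Phi_{w-1}+J_w$. Again \eqref{eq:prepaid} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
If $\rup=\kappa/a$, the first inequality is Remark \ref{rem:never}. Otherwise $(\rup,g)$ satisfies \eqref{eq:adm}. A slot that is not affordable has $h_t\le a-g$, so Lemma \ref{lem:upper} applies to every input. It gives $E_t\le\Phi_t\le0$.

For the second inequality, let $\alpha=a/\kappa$ and $N=M+a$. If $\alpha\ge1/2$, then $\rup\le1/\alpha\le3-2\alpha$. Suppose that $\alpha<1/2$, and let $\rho=3-2\alpha+(\kappa-a)/N$. It suffices to show that $f_\rho(0)\le-a$, since $\rho$ is then admissible with $g=a$.

Let $z$ satisfy $A(z)>-a$. Since $a\,n(z)\ge\alpha z$ and $\rho-2+\alpha\ge1-\alpha$, we have $(1-\alpha)z<N$. Also, $1-\rho\alpha\le(1-\alpha)(1-2\alpha)$. Hence
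\[
B(z)+a\le(1-\rho\alpha)z+\kappa-a-(\rho-2)N\le(1-2\alpha)N+\kappa-a-(\rho-2)N=0 .
\]
Thus $\min\{A(z),B(z)\}\le-a$ for every $z$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:exact}}

Fix a deterministic policy and a number $\rho$ with $1<\rho<\kappa/a$. The adversary can simulate the policy, so it may choose $x_t$ knowing $r_t$. We construct infinite inputs on which $\Phi_t$, and hence $E_t\ge\Phi_t-M$, is unbounded above. Define
\[
\theta=M-\frac{\kappa-\rho a}{\rho-1}<M,\qquad\text{so that}\qquad B(0)=M-(\rho-1)\theta .
\]

An \emph{attack with target $z$} starts in an off-slot $s$ and lasts until the policy fetches. In slot $s$ the adversary sends $z-(n(z)-1)\kappa$ requests, which equals $\kappa$ if $z=0$. In each later slot it quotes $a$, and it sends $\kappa$ requests if the policy stays off.

In this subsection, an attack starts at the first off-slot and at every eviction, and no requests are sent in on-slots. By \eqref{eq:on}, an on-slot then raises $\Phi$ by
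\begin{equation}\label{eq:idle}
(c_t-\Delta_{t-1})^+\ge0
\end{equation}
in addition to any fetch cost. If an attack never ends, then $E_t\to\infty$ because $\kappa>\rho a$. If a hosting period never ends, then $E_t\to\infty$ as well. We may therefore assume that there are infinitely many attacks.

The next lemma bounds the adversary's gain from one attack.

\begin{lemma}\label{lem:attack}
Suppose that $\rho\ge2$ or $z=0$. Let an attack with target $z$ start in slot $s$ with $h=h_s\ge0$, and let the policy fetch in slot $t=s+j$, where $j\ge1$. Put $n=n(z)$ and $D=\Delta_{t-1}$, and define $G$ by
\[
\Phi_{t-1}+M=\Phi_{s-1}-(c_s-a)+\min\{A(z),\,B(z)+(\rho-1)h\}+G .
\]
Then $G\ge0$. Moreover:
\begin{enumerate}
\item[(a)] if $j<n$, then $G\ge a$;
\item[(b)] if $j=n$, then $G\ge(\rho-1)(\theta-D)$ and $D\ge\min\{M,z-na\}$;
\item[(c)] if $j>n$, then $G\ge(\rho-1)(M-D)$.
\end{enumerate}
\end{lemma}
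\begin{IEEEproof}
Let $Q=\Phi_{t-1}+M-\Phi_{s-1}+(c_s-a)$, and let $z_j$ be the number of requests in the $j$ off-slots. The rents of these slots sum to $ja+(c_s-a)$. We use the inequality $\Delta_l-\Delta_{l-1}\ge y_l-c_l$ in \eqref{eq:off} in two ways.

First, since $y_l\le x_l$, it gives $\Phi_l-\Phi_{l-1}\ge-(\rho-2)x_l-c_l$. If $j\le n$, then $z>0$, $\rho\ge2$ and $z_j\le z$. Summing yields
\begin{equation}\label{eq:att1}
Q\ge A(z)+(n-j)a .
\end{equation}

Second, it gives $\Phi_l-\Phi_{l-1}\ge x_l-\rho c_l-(\rho-1)(\Delta_l-\Delta_{l-1})$. Summing yields $Q\ge M+z_j-\rho ja+(\rho-1)(h-D)$. If $j\ge n$, then $z_j=z+(j-n)\kappa$, and this becomes
\begin{equation}\label{eq:att2}
Q\ge B(z)+(\rho-1)h+(j-n-1)(\kappa-\rho a)+(\rho-1)(M-D).
\end{equation}

All the bounds on $G$ follow from \eqref{eq:att1} and \eqref{eq:att2}. For the bound on $D$ in (b), note that $\Delta_s\ge\min\{M,x_s-a\}$ because $h\ge0$. Each later slot of the attack adds $\kappa-a$ to $\Delta$, up to the cap $M$.
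\end{IEEEproof}

Constant rents already give the following bound.

\begin{lemma}\label{lem:simple}
For all parameter values, $\rho^*\ge\rlo$.
\end{lemma}
\begin{IEEEproof}
If $\kappa>2a$, take any $\rho\in[2,\rlo)$. By Lemma \ref{lem:f}(d), some $z$ has $A(z)>0$ and $B(z)>0$. If $\kappa\le2a$, take any $\rho\in(1,\kappa/a)$ and $z=0$. Then $A(0)=M>0$ and $B(0)=\kappa-\rho a+(2-\rho)M>0$.

Quote $a$ in every slot and use target $z$ in every attack. By Lemma \ref{lem:attack} and \eqref{eq:idle}, each attack and the hosting period after it together raise $\Phi$ by at least $\min\{A(z),B(z)\}>0$. Hence $\Phi$ is unbounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
By Theorem \ref{thm:upper} and Lemma \ref{lem:simple}, it suffices to make $\Phi$ unbounded for each $\rho$ with $\rlo\le\rho<\rup$. By Lemma \ref{lem:f}, such a $\rho$ satisfies $2<\rho<\kappa/a$ and $f(0)\le0$. In particular $B(0)\le0$, that is,
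\begin{equation}\label{eq:theta}
\theta\ge M/(\rho-1).
\end{equation}
Since $\rho$ is not admissible, $-f(0)<a$ and $f(a+f(0))>0$. By continuity, we can choose $g\in(-f(0),a)$ such that $\delta=a-g$ satisfies $f(\delta)>0$. Let
\[
\varepsilon=\min\{f(0)+g,\ f(\delta),\ a\}>0 .
\]
An attack that starts in slot $s$ takes as its target the smallest maximizer in the definition of $f(h_s)$. The rents chosen below ensure that $h_s\ge0$.

Call a fetch in slot $t$ \emph{ready} if $D=\Delta_{t-1}$ satisfies
\begin{equation}\label{eq:ready}
D\ge(k+1)a+\delta\qquad\text{and}\qquad D\ge\theta-\frac{g}{\rho-1}.
\end{equation}

\emph{Step 1: if a fetch is not ready, the attack that it ends has $G\ge g$.} Suppose that $G<g$. We verify \eqref{eq:ready}, noting that $(k+1)a+\delta=(k+2)a-g$. Case (a) of Lemma \ref{lem:attack} cannot occur, since $g<a$. In case (c), $D>M-g/(\rho-1)$. This gives both inequalities, because $M\ge(k+2)a$ and $M>\theta$.

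In case (b), the second inequality is immediate. Here $z>0$, so Lemma \ref{lem:f}(c) gives $D\ge\min\{M,(\rho-1)a\}$. This proves the first inequality if $\rho-1\ge k+2$. Otherwise, by \eqref{eq:theta},
\[
D\ge\frac{M-g}{\rho-1}\ge\frac{(k+2)^2a-g}{k+2}\ge(k+2)a-g .
\]

\emph{Step 2: the rents.} Before the first fetch, and after a fetch that is not ready, the adversary quotes $a$. After a ready fetch in slot $t$, write
\[
D-\delta=ma+\tau,\qquad m\in\mathbb Z,\quad m\ge k+1,\quad 0\le\tau<a .
\]
Slot $t$ has rent $a$. In slots $t+1,\dots,t+k$ the adversary quotes $a+\tau/k\le b$, and afterwards it quotes $a$. It follows this plan up to and including the eviction slot, where the next attack starts. If the policy hosts in slots $t,\dots,t+m-1$, then $\Delta_{t+m-1}=\delta$.

\emph{Step 3: if $h\ge\delta+a$ and $h\ge\theta-g/(\rho-1)-(k+1)a$, then $f(h)\ge a+\varepsilon$.} We have $f(h)\ge\min\{M,B(0)+(\rho-1)h\}$ and $M\ge2a\ge a+\varepsilon$. It remains to bound the second entry. Let $z$ be the smallest maximizer for $f(\delta)$. If $z=0$, then
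\[
B(0)+(\rho-1)h\ge f(\delta)+(\rho-1)a\ge\varepsilon+a .
\]
If $z>0$, then $z>\rho a$ and $A(z)>0$. Hence $M>a+(\rho-2)\rho a=(\rho-1)^2a$, and so $(\rho-1)a<\sqrt{Ma}$. Using $M\ge(k+2)\sqrt{Ma}$ and $\sqrt{Ma}\ge3a$, we get
\[
B(0)+(\rho-1)h\ge M-g-(k+1)(\rho-1)a\ge\sqrt{Ma}-a\ge2a\ge a+\varepsilon .
\]

\emph{Step 4: accounting.} Give a fetch in slot $t$ the score $\Theta=\Phi_{t-1}+M$ if it is ready, and $\Theta=\Phi_{t-1}+M-g$ otherwise. Let $s=t+i$ be the next eviction slot, and let $\Theta'$ be the score of the next fetch. In each case below $h_s\ge0$, so Lemma \ref{lem:attack} and Step 1 give
\[
\Theta'\ge\Phi_{s-1}-(c_s-a)+f(h_s).
\]
By \eqref{eq:idle}, $\Phi_{s-1}\ge\Phi_{t-1}+M$. There are four cases.
\begin{enumerate}
\item[--] The fetch in slot $t$ is not ready. Then $c_s=a$, and $\Theta'\ge\Theta+g+f(0)$.
\item[--] It is ready and $i\le k$. Then $h_s=D-i(a+\tau/k)\ge D-ka-\tau$. This is at least $\delta+a$ and at least $D-(k+1)a$. By \eqref{eq:ready}, Step 3 applies. Since $c_s-a<a$, we get $\Theta'\ge\Theta+\varepsilon$.
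\item[--] It is ready and $k<i\le m$. Then $c_s=a$ and $h_s\ge\delta$, so $\Theta'\ge\Theta+f(\delta)$.
\item[--] It is ready and $i>m$. By \eqref{eq:idle}, slot $t+m$ raises $\Phi$ by $a-\delta=g$. Also $c_s=a$, so $\Theta'\ge\Theta+g+f(0)$.
\end{enumerate}
In every case $\Theta'\ge\Theta+\varepsilon$. Hence $\Phi$ is unbounded.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:general} and Corollary \ref{cor}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
The bounds $\rlo\le\rho^*\le\rup$ are Lemma \ref{lem:simple} and Theorem \ref{thm:upper}. If $\rlo=\kappa/a$, the three numbers coincide. By Lemma \ref{lem:f}, this proves (i). For (ii) and (iii) we may therefore assume that $\rlo<\kappa/a$. Then $\rlo>2$, and every $z$ has $A_{\rlo}(z)\le0$ or $B_{\rlo}(z)\le0$.

(ii) We show that $\rho=\rlo+e$ is admissible for each of the two values
\[
e_1=(\rlo-1)\frac aM,\qquad e_2=\max\Big\{\frac1{\rlo},\ \frac a{M+a}\Big\}.
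\]
For $e_1$, take $g=0$. If $A_{\rlo}(z)\le0$, then $A_\rho(z)\le0$. If $B_{\rlo}(z)\le0$, then
\[
B_\rho(z)+(\rho-1)a\le-e_1(M+a)+(\rlo-1+e_1)a=0 .
\]
Thus $f_\rho(0)\le f_\rho(a)\le0$.

For $e_2$, take $g=a$, and let $z$ be the smallest maximizer for $f_\rho(0)$. If $B_{\rlo}(z)\le0$, then $B_\rho(z)\le-e_2(M+a)\le-a$. Otherwise $A_{\rlo}(z)\le0$, so $z\ne0$. Lemma \ref{lem:f}(c) then gives $z>\rlo a$, and $A_\rho(z)\le-e_2z\le-a$. Thus $f_\rho(0)\le-a$.

It follows that $\rup-\rlo\le\min\{e_1,e_2\}$. For $M\ge a$ we have $e_2\le1/2$. If $\rlo-1\le\sqrt{M/a}$, then $e_1\le\sqrt{a/M}$. Otherwise $e_2\le\sqrt{a/M}$.

(iii) Here $M$ and all $x_t$ are multiples of $a$, and therefore so is every $\Delta_t$. With $g=0$, a slot that is not affordable has $\Delta_{t-1}=0$ and $h_t=0$. By Lemma \ref{lem:upper}, GRR$(\rlo,0)$ has competitive ratio at most $\rlo$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
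Let $\kappa$ be fixed. The upper bound follows from Theorem \ref{thm:upper} and $\rup\le\kappa/a$. For the lower bound, take $z=\kappa\lceil M/(\kappa-a)\rceil$ in \eqref{eq:S}. Both entries tend to $3-2a/\kappa$.

Now let $\kappa/M\to u$. Put $\sigma(u)=(u+\sqrt{u^2+4})/2$, so that $\sigma=u+1/\sigma$. Each term of $S$ is at most $2+\min\{M/z,(z+\kappa)/M\}\le2+\sigma(\kappa/M)$. For $z=\lceil M/\sigma(u)\rceil$, the number $n(z)$ stays bounded and both entries tend to $2+\sigma(u)$. Since $\kappa/a\to\infty$, we get $\rlo\to2+\sigma(u)$. Theorem \ref{thm:general}(ii) gives $\rho^*-\rlo\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:burst}}

Start from the zero function and apply the right side of \eqref{eq:v} repeatedly. The $i$th iterate agrees with $v$ at all points $D\le ia$. Each iterate is nonnegative, nondecreasing and $\rho$-Lipschitz in $D$, and continuous in $(\rho,D)$. Hence $v$ has these properties, $K$ is continuous, and $\rho_K$ is well defined.

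\begin{IEEEproof}[Proof of the lower bound]
Let $1\le\rho<\rho_K$, so that $\eta=\kappa+K(\rho)-\rho(M+a)>0$. Let $q_1$ attain the maximum in \eqref{eq:K}. Write $R_j=q_1+\dots+q_j$ and $D_j=(M-R_j)^+$, where $q_j$ attains the maximum in $v(D_{j-1})$ for $j\ge2$. Then $v(D_{j-1})\le q_j+v(D_j)$. Therefore, for every $j\ge2$,
\begin{equation}\label{eq:chain}
K(\rho)\le M+R_{j-1}+v(D_{j-1})\le M+R_{j-1}+\rho d_j,\qquad\text{where } d_j=(D_{j-1}-q_j+a)^+ .
\end{equation}

A \emph{burst} is an off-slot with $\kappa$ requests. All other slots will be empty. The adversary quotes $a$ until the first off-slot and makes that slot a burst. It then repeats the following round.
\begin{enumerate}
\item[1.] Quote $q_1$ and send bursts until the policy fetches.
\item[2.] Quote $q_2,q_3,\dots$ until the policy evicts, say at the quote $q_j$.
\item[3.] If $d_j>0$, make the eviction slot a burst. Otherwise leave it empty, quote $a$ until the next off-slot, and make that slot a burst.
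\end{enumerate}
We compare the policy with the schedule that hosts in every burst and, between bursts, takes the cheaper of keeping the service and fetching it again.

Each burst in the first step costs the policy $\kappa$ and costs the schedule $q_1\le\kappa/\rho$. The rest of the round costs the policy at least $M+R_{j-1}+\kappa$. If $d_j>0$, it costs the schedule $\min\{R_{j-1},M\}+q_j=M+a-d_j$. If $d_j=0$, it costs the schedule at most $M+a$. By \eqref{eq:chain}, the policy's cost in each completed round exceeds $\rho$ times the schedule's cost by at least $\eta$.

If some round never ends, then the policy either hosts forever without requests, or pays $\kappa\ge\rho q_1$ in every further slot while the schedule pays $q_1$. In all cases, $C^{\mathcal P}(t)-\rho'W_t$ is unbounded for every $\rho'<\rho$. Hence $\rho^*\ge\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
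By Remark \ref{rem:never}, we may assume that $\rho=\rho_K<\kappa/a$. Put $L=\rho(M+a)-\kappa$. Then $M+a\le K(\rho)\le L<\rho M$. We claim that
\begin{equation}\label{eq:L}
L\le\rho(\rho-1)a .
\end{equation}
This is equivalent to $\kappa\ge\rho(M+2a-\rho a)$, whose right side is at most $(M+2a)^2/(4a)$. So \eqref{eq:L} holds under the hypothesis on $\kappa$. If instead $M\le a$, then $M+a<\rho M$ gives $\rho>2$, and $L<\rho M\le\rho(\rho-1)a$.

Define $V_0(D)=\min\{\rho D,L\}$ and $V_1=v$. In slot $t$, abbreviate $\Delta_{t-1},c_t,x_t,y_t$ by $D,c,x,y$, and put
\[
U=\rho(D-c+a)^+,\qquad H=c+v\big((D-c)^+\big).
\]
The policy is as follows. If $r_{t-1}=0$, it fetches if and only if $U>L$. If $r_{t-1}=1$, it keeps the service if and only if $H\le U$.

We first show that
\begin{equation}\label{eq:UH}
x-\rho y+V_0(\Delta_t)\le U,\qquad c-\rho y+V_1(\Delta_t)\le H .
\end{equation}
The second inequality holds because $\Delta_t\le(D-c)^++y$ and $v$ is nondecreasing and $\rho$-Lipschitz. For the first there are three cases.
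\begin{enumerate}
\item[--] If the slot overflows, the left side is at most $\kappa-\rho(M-D+c)+L=\rho(D-c+a)$.
\item[--] If $y=x\ge\rho a$, it is at most $-(\rho-1)\rho a+L\le0$, by \eqref{eq:L}.
\item[--] If $y=x<\rho a$, it is at most $-(\rho-1)x+\rho(D+x-c)^+\le\max\{0,\,x+\rho(D-c)\}\le U$.
\end{enumerate}

We now check that $E_t+V_{r_t}(\Delta_t)$ is nonincreasing. If $r_{t-1}=1$, this follows from \eqref{eq:UH} and $\min\{U,H\}\le v(D)$. If $r_{t-1}=r_t=0$, it follows from $U\le\min\{\rho D,L\}=V_0(D)$.

If the policy fetches, then $\rho D\ge U>L$, so $V_0(D)=L$. The inequality $U>L$ also gives $\kappa>\rho(M-D+c)\ge\rho c$. Thus $c$ lies in the range of the maximum in \eqref{eq:K}. Since $v$ is nondecreasing, $M+H\le K(\rho)\le L=V_0(D)$, as required.

Since $E_0+V_0(0)=0$ and $V_0,V_1\ge0$, we conclude that $E_t\le0$ for all $t$.
\end{IEEEproof}

\section{Conclusions and Future Work}

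For deterministic policies in the model of \cite{nmk}, we have replaced order-optimality by exact optimality over a wide range of parameters. GRR is optimal when the rent can vary and $M\ge(k+2)^2a$. A second policy is optimal when $M\le a$ or $\kappa\ge(M+2a)^2/(4a)$, and never hosting is optimal when $\kappa\le2a$. In every other case, the competitive ratio of GRR is within $\min\{1/2,\sqrt{a/M}\}$ of the best possible.

The exact ratio remains open on the bounded parameter set described in the introduction, and for the constant-rent instances not covered by Theorems \ref{thm:general} and \ref{thm:burst}. Our results concern adversarial inputs only. It would be useful to know how closely a policy can approach $\rho^*$ while keeping stochastic guarantees like those proved for RR in \cite{nmk}.

\end{document}
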